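# MULTI-ANTENNA ENERGY RECEIVERS CAN SQUARE THE SECRECY CAPACITY: LIMITS ON IMPROVING ROBUST ARTIFICIAL NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a multi-antenna transmitter that serves one single-antenna information receiver (IR) and powers several energy receivers (ERs). The ERs may eavesdrop, and their channels are known only up to Frobenius-norm errors. Li, Ma and So computed the best Gaussian artificial noise (AN) design for this setting. We ask how much other codes can gain. The usual benchmark is the worst-case secrecy capacity $U$, and we prove that it can be loose by an unbounded factor. For every $u>0$ there are instances with one ER and growing arrays in which $U\ge u-o(1)$, while the secrecy capacity and the AN rate both tend to $\log(2\cosh u-1)$. This is about $u^2$ for small $u$, and it is asymptotically the worst possible: under time-averaged constraints, a pulsed AN design always attains $U(1-e^{-U})$. With single-antenna ERs and $U\le1$, the loss is at most a logarithmic factor. Finally, for a fixed number of ERs much stronger than the IR, a total power constraint and slack in the energy targets, the original design approaches capacity at high SNR, uniformly in the array sizes, if the error radii are below an explicit threshold.

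***Index Terms*—** Physical-layer security, energy harvesting, artificial noise, compound wiretap channel, converse

## 1. INTRODUCTION

A receiver that is close enough to harvest energy from a transmitter is also well placed to eavesdrop. Liu, Zhang and Chua [2] addressed this conflict by beamforming, assuming single-antenna energy receivers (ERs) and perfect channel state information (CSI). Li, Ma and So [1] allowed multi-antenna ERs with norm-bounded CSI errors. They showed that the optimal Gaussian signal and Gaussian artificial noise (AN) can be found by a line search over convex problems. This gives an achievable rate $R_s^\star$, but does not say how far that rate is from the secrecy capacity $C_s$. The standard upper bound on $C_s$ is the worst-case secrecy capacity $U$, in which the code is allowed to depend on the eavesdropping channel [3]. A large gap between $R_s^\star$ and $U$ could therefore be due to either the design or the bound.

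In this work, we show that with multi-antenna ERs the whole gap can be due to the bound. Our main tool is a converse that holds for arbitrary codes (Theorem 1). It uses a family of channels in one uncertainty ball, each of which observes the jamming signals that mask its predecessors. The converse yields a *square law* (Theorem 2): the infimum of $C_s$ over instances with $U\ge u$ lies between $u(1-e^{-u})$ and $\log(2\cosh u-1)$, and hence equals $u^2+O(u^3)$ nats. The lower bound is achieved by switching the design of [1] on and off. The upper bound comes from large-array instances on which that design is asymptotically optimal. The square law fails for single-antenna ERs (Theorem 3). We also give general near–far conditions under which $C_s-R_s^\star\to0$ (Theorem 4).

The closest earlier results are as follows. The worst-case bound is tight for degraded compound channels [3], for parallel Gaussian channels with one legitimate receiver [4], and for several spectral-norm uncertainty models [5, 6]. Gaussian signalling is optimal for one perfectly known ER [7]. Khisti [8] gave the first example in which the worst-case bound is loose. It needs several legitimate receivers and loses a bounded fraction of the degrees of freedom. In a discrete example of [9] the capacity vanishes without transmitter CSI, but there too the legitimate channel is uncertain. Here there is a single, perfectly known legitimate channel.

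Our chain-rule step is in the spirit of correlation rounding [10]. Reverse hypercontractivity [11] was developed as a converse technique in [12], and entropy comparisons for Gaussian-smoothed codes appear in [13].

## 2. SYSTEM MODEL AND PROBLEM STATEMENT

We use the model of [1], rescaled so that all noises have unit variance. Logarithms are natural. For an input $\mathbf x(t)\in\mathbb C^{N_t}$, the information receiver (IR) and the $k$th ER observe

$$y(t)=\mathbf h^H\mathbf x(t)+n(t),\qquad \mathbf z_k(t)=\mathbf G_k^H\mathbf x(t)+\mathbf v_k(t),\quad k=1,\dots,K. \tag{1}$$

The vector $\mathbf h$ is known. The matrix $\mathbf G_k\in\mathbb C^{N_t\times N_{e,k}}$ is fixed during transmission, and the transmitter knows only that it lies in

$$\mathcal B_k=\{\bar{\mathbf G}_k+\boldsymbol\Delta:\ \|\boldsymbol\Delta\|_F\le\epsilon_k\}.$$

Put $\mathcal B=\bigcup_k\mathcal B_k$. Let $\mathcal Q$ be the set of covariances $\mathbf Q\succeq\mathbf 0$ satisfying

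$$\operatorname{Tr}\mathbf Q\le P,\qquad \min_{\mathbf G\in\mathcal B_k}\zeta_k\operatorname{Tr}(\mathbf G^H\mathbf Q\mathbf G)\ge\eta_k\quad\forall k, \tag{2}$$

where $\zeta_k$ and $\eta_k$ are the harvesting efficiencies and energy targets. Except in Theorem 4, $\mathcal Q$ may also include the optional covariance constraints of [1, (6d)]. We assume $\mathcal Q\ne\emptyset$.

For signal covariance $\mathbf W$ and AN covariance $\boldsymbol\Sigma$, let

$$R_{\mathbf G}(\mathbf W,\boldsymbol\Sigma)=\log\Big(1+\frac{\mathbf h^H\mathbf W\mathbf h}{1+\mathbf h^H\boldsymbol\Sigma\mathbf h}\Big)-\log\det\big(\mathbf I+(\mathbf I+\mathbf G^H\boldsymbol\Sigma\mathbf G)^{-1}\mathbf G^H\mathbf W\mathbf G\big).$$

The design problem of [1] is

$$R_s^\star=\max_{\mathbf W,\boldsymbol\Sigma\succeq\mathbf 0,\ \mathbf W+\boldsymbol\Sigma\in\mathcal Q}\ \min_{\mathbf G\in\mathcal B}R_{\mathbf G}(\mathbf W,\boldsymbol\Sigma). \tag{3}$$

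A rate $R$ is *achievable with covariance* $\mathbf Q\in\mathcal Q$ if there is a sequence of codes, with stochastic encoders and uniform messages $M$ of $nR-o(n)$ nats, such that:

- the IR's error probability tends to zero;
- $\sup_{\mathbf G\in\mathcal B}I(M;\mathbf z(1),\dots,\mathbf z(n))=o(n)$;
- $\frac1n\sum_t\mathbb E\,\mathbf x(t)\mathbf x(t)^H\to\mathbf Q$.

The secrecy capacity $C_s$ is the supremum of such rates. All constraints are thus time averages. Since only weak secrecy is required, our converses also hold under strong secrecy.

The worst-case secrecy capacity is

$$U=\max_{\mathbf Q\in\mathcal Q}\ \min_{\mathbf G\in\mathcal B}\ \max_{\mathbf w\mathbf w^H\preceq\mathbf Q}\ \log\frac{1+|\mathbf h^H\mathbf w|^2}{1+\|\mathbf G^H\mathbf w\|^2}. \tag{4}$$

The inner maximum is the secrecy capacity for known $\mathbf G$ under the covariance constraint $\mathbf Q$ [14]. Rank one suffices there, because any $\mathbf W$ can be replaced by $\mathbf W\mathbf h\mathbf h^H\mathbf W/(\mathbf h^H\mathbf W\mathbf h)\preceq\mathbf W$. Hence $C_s\le U$. Our problem is to find how much of $U$ can be guaranteed, that is, to estimate

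$$\varphi(u)=\inf\{C_s:\ \text{instances with }U\ge u\}. \tag{5}$$

We need one coding theorem. Take parallel scalar Gaussian channels with unit input powers, a legitimate receiver with SNRs $a_i$, and finitely many eavesdroppers with SNRs $b_{e,i}$. By [4], the secrecy capacity is $\min_e\sum_i[\log(1+a_i)-\log(1+b_{e,i})]^+$. This has the following consequence.

**Property 1.** *If $p_i\ge0$, $\sum_ip_i\le1$ and $\sum_ip_i(\mathbf w_i\mathbf w_i^H+\boldsymbol\Sigma_i)\preceq\mathbf Q\in\mathcal Q$, where the sums are finite, then*

$$C_s\ge\min_{\mathbf G\in\mathcal B}\sum_ip_i\,[R_{\mathbf G}(\mathbf w_i\mathbf w_i^H,\boldsymbol\Sigma_i)]^+ .$$

Indeed, using the $i$th beam and AN for a fraction $p_i$ of the time creates parallel scalar Gaussian channels. Rounding the ERs' SNRs up to a fine grid gives finitely many eavesdroppers that dominate all of $\mathcal B$. Any unused covariance is sent in $N_t$ extra deterministic symbols. Since (3) has a solution with $\operatorname{rank}\mathbf W\le1$ [1], we also get $R_s^\star\le C_s$.

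Finally, an ER's linear mean-square error in estimating $\mathbf h^H\mathbf x$ is

$$V(\mathbf Q,\mathbf G)=\min_{\mathbf c}\big\{\|\mathbf c\|^2+(\mathbf h-\mathbf G\mathbf c)^H\mathbf Q(\mathbf h-\mathbf G\mathbf c)\big\}. \tag{6}$$

It is continuous, and nondecreasing in $\mathbf Q$. Put $V(\mathbf Q)=\min_{\mathbf G\in\mathcal B}V(\mathbf Q,\mathbf G)$. We write $\mathsf h(\cdot)$ for differential entropy.

**Property 2.** *(a) If $\mathbf h^H\mathbf Q\mathbf h>0$, then $\mathbf Q=\mathbf w\mathbf w^H+\boldsymbol\Sigma$ with $\boldsymbol\Sigma\succeq\mathbf 0$ and $R_{\mathbf G}(\mathbf w\mathbf w^H,\boldsymbol\Sigma)\ge\log V(\mathbf Q,\mathbf G)$ for all $\mathbf G$. (b) A rate achievable with covariance $\mathbf Q$ is at most $\log(1+V(\mathbf Q))$.*

Both parts are routine. For (a), put $s=\mathbf h^H\mathbf Q\mathbf h$ and $\mathbf w=\mathbf Q\mathbf h/\sqrt s$. Then $\boldsymbol\Sigma\mathbf h=\mathbf 0$, and $R_{\mathbf G}=\log(1+s)-\log(s/V(\mathbf Q,\mathbf G))$. For (b), let $Y$ and $Z$ be the output blocks of the IR and an ER. Then

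$$nR-o(n)\le I(M;Y|Z)\le\mathsf h(Y|Z)-n\log(\pi e)\le n\log(1+V(\mathbf Q,\mathbf G))+o(n).$$

## 3. A CONVERSE BEYOND THE WORST-CASE BOUND

We first derive the converse and then apply it to (5) and to the design (3).

### 3.1. A Converse from Nested Observations

We need two entropy inequalities, both proved in the Appendix. All vectors lie in $\mathbb C^n$ and have finite second moments. The noise $N\sim\mathcal{CN}(\mathbf 0,\mathbf I)$ is independent of $(S,A,D,O)$, which may have any joint law.

**Lemma 1.** *If $\mathbb E\|D\|^2\le np$, then*

$$\tfrac12\sum_\pm\mathsf h(S\pm D+N\,|\,O)\le\mathsf h(S+N\,|\,O)+n\log(1+p).$$

**Lemma 2.** *Let $T=D+\sqrt\nu N$, where $\nu>0$, and let $0<\alpha<1$. Then*

$$\mathsf h(A+T\,|\,O)\ge\mathsf h\big(A+\sqrt{(1-\alpha)\nu}\,N\,\big|\,O\big)-\frac{I(A;T|O)}{\alpha}.$$

Lemma 2 says that a jamming signal can hardly cancel $A$ unless its noisy version carries information about $A$.

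Let $R$ be achievable with covariance $\mathbf Q$. Fix one ER and drop its index. Choose $\mathbf c$ and $\nu\ge1$ such that $\mathbf b=\mathbf h-\bar{\mathbf G}\mathbf c$ satisfies $\|\mathbf b\|\le\epsilon\sqrt\nu$. For $1\le m<N_e$, let $v_m$ be the $(m+1)$th smallest eigenvalue of $\bar{\mathbf G}^H\mathbf Q\bar{\mathbf G}$. The span of the corresponding $m+1$ lowest eigenvectors contains orthonormal vectors $\mathbf f_1,\dots,\mathbf f_m$ that are orthogonal to $\mathbf c$.

Define the length-$n$ blocks

$$S=(\mathbf h^H\mathbf x(t))_t,\qquad D_j=\sqrt\nu\,(\mathbf f_j^H\bar{\mathbf G}^H\mathbf x(t))_t,$$

so that $\mathbb E\|D_j\|^2\le n\nu v_m+o(n)$. With independent standard noises $N,N_0,\dots,N_m$ and $0<\alpha<1$, put

$$Y=S+N,\quad A=S+\sqrt{\alpha\nu+\|\mathbf c\|^2}\,N_0,\quad T_j=D_j+\sqrt\nu N_j,\quad O_j=(T_1,\dots,T_{j-1}).$$

First we find a jamming direction that is almost independent of the signal. By the chain rule and data processing,

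$$\sum_{j=1}^mI(A;T_j|O_j)\le I(A;S)\le n\log(1+P\|\mathbf h\|^2/\alpha)+o(n).$$

Hence some $j$, which may depend on $n$, satisfies

$$I(A;T_j|O_j)\le n\delta+o(n),\qquad\delta=\frac1m\log(1+P\|\mathbf h\|^2/\alpha). \tag{7}$$

Next we place the CSI error in that direction. Both channels

$$\mathbf G_\pm=\bar{\mathbf G}\pm\mathbf b\mathbf f_j^H/\sqrt\nu$$

lie in the uncertainty ball. For $i<j$, the combiner $\sqrt\nu\,\mathbf f_i$ is unaffected by the error and produces $T_i$. Moreover,

$$(\mathbf c\pm\sqrt\nu\,\mathbf f_j)^H(\mathbf G_\pm^H\mathbf x+\mathbf v)=\mathbf h^H\mathbf x\pm\sqrt\nu\,\mathbf f_j^H(\bar{\mathbf G}^H\mathbf x+\mathbf v)+\mathbf c^H\mathbf v .$$

The noises $\mathbf c^H\mathbf v,\mathbf f_1^H\mathbf v,\dots,\mathbf f_m^H\mathbf v$ are independent. After adding its own noise of variance $\alpha\nu$, the ER therefore holds $(Z_\pm,O_j)$, where $Z_\pm=A\pm T_j$. Fano's inequality and secrecy give, for each sign,

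$$nR-o(n)\le I(M;Y,O_j)-I(M;Z_\pm,O_j)=I(M;Y|O_j)-I(M;Z_\pm|O_j). \tag{8}$$

It remains to compare the entropies in (8). The vector $A+\sqrt{(1-\alpha)\nu}\,N$ is $S$ plus Gaussian noise of variance $\nu+\|\mathbf c\|^2\ge1$. Thus Lemma 2, applied to $\pm T_j$, and (7) give

$$\mathsf h(Y|O_j)-\mathsf h(Z_\pm|O_j)\le n\delta/\alpha+o(n). \tag{9}$$

Given $(M,O_j)$, the block $Z_\pm$ has the law of $S\pm D'+N$, where $D'$ is $D_j$ plus independent Gaussian noise of variance $\nu+\alpha\nu+\|\mathbf c\|^2-1$. Lemma 1 gives

$$\tfrac12\sum_\pm\mathsf h(Z_\pm|M,O_j)-\mathsf h(Y|M,O_j)\le n\log\big(\|\mathbf c\|^2+\nu(1+\alpha+v_m)\big)+o(n). \tag{10}$$

Averaging (8) over the two signs and inserting (9) and (10) proves our converse.

**Theorem 1.** *Let $R$ be achievable with covariance $\mathbf Q$. For every ER, every $\mathbf c$ and $\nu\ge1$ with $\|\mathbf h-\bar{\mathbf G}\mathbf c\|\le\epsilon\sqrt\nu$, every $1\le m<N_e$ and every $0<\alpha<1$,*

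$$R\le\log\big(\|\mathbf c\|^2+\nu(1+\alpha+v_m)\big)+\frac{\log(1+P\|\mathbf h\|^2/\alpha)}{\alpha m},$$

*where $v_m$ is the $(m+1)$th smallest eigenvalue of $\bar{\mathbf G}^H\mathbf Q\bar{\mathbf G}$.*

### 3.2. The Square Law

Fix $v>0$. Take one ER with $d$ antennas, let $N_t=d+1$, and set

$$\mathbf h=\begin{bmatrix}a\\ \mathbf 0\end{bmatrix},\quad\bar{\mathbf G}=\sigma\begin{bmatrix}\mathbf 0\\ \mathbf I_d\end{bmatrix},\quad a=\epsilon=d^{1/4},\quad\sigma=\sqrt{vd},\quad P=1,\quad\eta=\tfrac12\zeta vd. \tag{11}$$

We let $d\to\infty$. Consider the covariance

$$\mathbf Q_d=\operatorname{Diag}\big(d^{-1/4},\ (1-d^{-1/4})\mathbf I_d/d\big).$$

It is feasible for large $d$, since $\|\mathbf Q_d^{1/2}\mathbf G\|_F\ge\|\mathbf Q_d^{1/2}\bar{\mathbf G}\|_F-\epsilon=(1-o(1))\sqrt{vd}$. Writing $\mathbf x=(x_0,\mathbf x')$, every $\mathbf G$ in the ball acts as

$$\mathbf G^H\mathbf x=x_0\boldsymbol\beta+(\sigma\mathbf I+\mathbf E)\mathbf x',\qquad\|\boldsymbol\beta\|\le\epsilon,\quad\|\mathbf E\|\le\epsilon .$$

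*The capacity.* Every feasible $\mathbf Q$ has $\operatorname{Tr}(\bar{\mathbf G}^H\mathbf Q\bar{\mathbf G})\le vd$, so $v_m\le vd/(d-m)$. Theorem 1 with $\mathbf c=\mathbf 0$, $\nu=1$, $m=\lfloor\sqrt d\rfloor$ and $\alpha=d^{-1/4}$ gives

$$C_s\le\log(1+v)+O(d^{-1/4}\log d). \tag{12}$$

*The design (3).* Use the first diagonal block of $\mathbf Q_d$ as signal and the second as AN. The IR's SNR is $s=d^{1/4}$. The ER receives signal power at most $s$, and its AN covariance is at least $(1-d^{-1/4})(\sigma-\epsilon)^2\mathbf I/d=(v-o(1))\mathbf I$. Therefore

$$R_s^\star\ge\log(1+s)-\log\Big(1+\frac{s}{1+v-o(1)}\Big)=\log(1+v)-o(1). \tag{13}$$

*The worst-case bound.* Given $u>0$, put $\lambda=e^u$ and choose $v=(\lambda-1)^2/\lambda$, so that $1+v=2\cosh u-1$. For a given $\mathbf G$, let

$$\tilde{\mathbf w}=a^{-1}\big(1,\ -\omega\boldsymbol\beta/\sigma\big),\qquad\omega=1-1/\lambda. \tag{14}$$

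Uniformly over the ball,

$$\mathbf h^H\tilde{\mathbf w}=1,\qquad\|\mathbf G^H\tilde{\mathbf w}\|\le\frac1\lambda+o(1),\qquad\tilde{\mathbf w}^H\mathbf Q_d^{-1}\tilde{\mathbf w}\le\frac{\omega^2}{v}+o(1)=\frac1\lambda+o(1).$$

So $\mathbf w=\sqrt{\lambda-o(1)}\,\tilde{\mathbf w}$ satisfies $\mathbf w\mathbf w^H\preceq\mathbf Q_d$, and

$$U\ge\log\frac{1+\lambda}{1+1/\lambda}-o(1)=u-o(1). \tag{15}$$

#### 3.2.1. Tightness Proof for the Square Law

We now show that no instance is much worse. Take any instance with $U>0$, let $\mathbf Q$ attain (4), and put $\lambda=e^U$ and $\tau=\lambda/(\lambda-1)$. For each $\mathbf G\in\mathcal B$ there is $\mathbf w$ with $\mathbf w\mathbf w^H\preceq\mathbf Q$ and

$$|\mathbf h^H\mathbf w|^2\ge\lambda-1+\lambda\|\mathbf G^H\mathbf w\|^2. \tag{16}$$

By monotonicity of $V$,

$$V(\tau\mathbf Q,\mathbf G)\ge V(\tau\mathbf w\mathbf w^H,\mathbf G)=\frac{\tau|\mathbf h^H\mathbf w|^2}{1+\tau\|\mathbf G^H\mathbf w\|^2}\ge\lambda .$$

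By Property 2(a), a single beam and AN pair of total covariance $\tau\mathbf Q$ has rate at least $U$ against all of $\mathcal B$. Use it for a fraction $1/\tau$ of the time and stay silent otherwise. The average covariance is $\mathbf Q$, so Property 1 gives $C_s\ge U/\tau$.

Combining this with (12), (13) and (15) gives the main result.

**Theorem 2.** *(a) Every instance satisfies $C_s\ge U(1-e^{-U})$.*

*(b) For every $u>0$, the instances (11) with $v=2\cosh u-2$ satisfy*

$$\liminf_{d\to\infty}U\ge u,\qquad\lim_{d\to\infty}C_s=\lim_{d\to\infty}R_s^\star=\log(2\cosh u-1).$$

*Consequently,*

$$u(1-e^{-u})\le\varphi(u)\le\log(2\cosh u-1), \tag{17}$$

*and $\varphi(u)=u^2+O(u^3)$ as $u\to0$.*

The upper bound in (17) follows by applying (b) to $u'>u$ and letting $u'\downarrow u$.

*Remark* 1. Part (a) needs no new algorithm. One solves (3) by the method of [1] with all budgets and targets multiplied by $\tau$, and transmits with duty cycle $1/\tau$.

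### 3.3. Single-Antenna Energy Receivers

Theorem 1 uses the ER's spare antennas to observe the jamming. Without them the square law fails, however many ERs there are.

**Theorem 3.** *If every ER has one antenna and $0<U\le1$, then*

$$C_s\ge\frac{10^{-5}\,U}{\log_2(4/U)}.$$

The proof is in the Appendix. It uses randomly perturbed beams, a constant fraction of which are weak at any given ER, and lets Property 1 collect the favourable slots.

### 3.4. Asymptotic Optimality of the Design (3)

The optimality of (3) in Theorem 2(b) is not special to that example. Suppose each $\bar{\mathbf G}_k$ has full column rank, with smallest singular value at least $\sigma$. Let $\mathbf b_k$ be the component of $\mathbf h$ orthogonal to the range of $\bar{\mathbf G}_k$.

**Theorem 4.** *Consider a sequence of instances with $K$ fixed, arbitrary antenna numbers, and only the constraints (2). Assume that, for every $k$:*

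1. *$\|\mathbf h\|/\sigma\to0$;*
2. *$P\|\mathbf b_k\|^2\to\infty$;*
3. *$0<\epsilon_k\le\|\mathbf b_k\|$.*

*Assume also that the energy targets remain feasible when multiplied by $1+\kappa$, for a fixed $\kappa>0$. Then $C_s-R_s^\star\to0$.*

The proof is in the Appendix. The point of the theorem is its uniformity in the antenna numbers. It covers sequences such as (11), where the rates stay bounded and $U-C_s$ does not vanish.

*Remark* 2. The threshold in condition 3 cannot be raised by any constant factor. In (11), take $\epsilon=a/\sqrt\nu$ with $\nu<1$, and choose $v>0$ with $\nu(1+v)\le1$. The other hypotheses still hold.

For any feasible $(\mathbf W,\boldsymbol\Sigma)$, pick a unit vector $\mathbf f$ with $\mathbf f^H\bar{\mathbf G}^H\boldsymbol\Sigma\bar{\mathbf G}\mathbf f\le v$. With channel $\bar{\mathbf G}\pm\mathbf h\mathbf f^H/\sqrt\nu$, the ER observes $(\mathbf h\pm\sqrt\nu\,\bar{\mathbf G}\mathbf f)^H\mathbf x$ in noise of variance $\nu$. Averaged over the signs, its signal power is at least $\mathbf h^H\mathbf W\mathbf h$ and its AN-plus-noise power is at most $1+\mathbf h^H\boldsymbol\Sigma\mathbf h$. For one sign its SINR is thus at least the IR's, so $R_s^\star=0$.

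On the other hand, (14) with $\omega=1$ has $\|\mathbf G^H\tilde{\mathbf w}\|=o(1)$ and $\tilde{\mathbf w}^H\mathbf Q_d^{-1}\tilde{\mathbf w}\le1/(\nu v)+o(1)$. Hence $U\ge\log(1+\nu v)-o(1)$, and Theorem 2(a) keeps $C_s$ bounded away from zero.

## 4. NUMERICAL VALUES AND CONCLUSIONS

The table evaluates both sides of (17), in nats.

| Worst-case capacity $u$ | Guaranteed by pulsed AN | Limiting capacity of (11) |
|---|---|---|
| 0.01 | 0.0000995 | 0.0001000 |
| 0.1 | 0.00952 | 0.00996 |
| 0.5 | 0.197 | 0.227 |
| 1 | 0.632 | 0.735 |

In the first row the worst-case bound suggests that (3) might be improved a hundredfold, whereas in the limit no code improves it at all. In additive terms, Theorem 2 places the supremum of $U-C_s$ between $\log(4/3)\approx0.288$ (take $u=\log2$) and $\max_uue^{-u}=1/e\approx0.368$.

To conclude, uncertainty about a single multi-antenna ER can square a small secrecy capacity, and a pulsed version of the design of [1] gives the asymptotically best guarantee in terms of $U$. The extremal examples need large arrays, and the error term in (12) decays slowly. We have not determined $\varphi(u)$ exactly for fixed $u$, nor whether a bounded number of ER antennas already produces the square law, nor whether the logarithm in Theorem 3 is necessary.

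## 5. APPENDIX

In Secs. 5.1 and 5.2 we argue for a fixed value of $O$ and average at the end.

### 5.1. Proof of Lemma 1

Let $Y=S+N$, and let $q$ be the density of $S+\sqrt{1+p}\,N$. The function $\log q(z)+\|z\|^2/(1+p)$ is convex, being the logarithm of a mixture of exponentials of affine functions. Hence

$$-\tfrac12\sum_\pm\log q(Y\pm D)\le-\log q(Y)+\frac{\|D\|^2}{1+p}.$$

By Gibbs' inequality, $\mathsf h(Y\pm D)\le-\mathbb E\log q(Y\pm D)$. Also $-\mathbb E\log q(Y)=\mathsf h(Y)+\mathrm{KL}(P_Y\|q)$. By data processing, this divergence is at most the divergence between $N$ and $\sqrt{1+p}\,N$, which equals $n\log(1+p)-np/(1+p)$. Averaging over $O$ and using $\mathbb E\|D\|^2\le np$ proves the lemma. ∎

### 5.2. Proof of Lemma 2

By scaling, take $\nu=1$. Put $\rho=\sqrt{1-\alpha}$. Let $N',N''$ be fresh standard noises, with law $\gamma$. Borell's reverse hypercontractive inequality [11], with exponents $\alpha$ and $0$, states that for measurable $F\ge0$,

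$$\frac1\alpha\log\mathbb E\,F(N')^\alpha\le\mathbb E\log\mathbb E\big[F(\rho N'+\sqrt\alpha N'')\,\big|\,N'\big].$$

Combined with the Donsker–Varadhan inequality, this gives, for every law $\mu$,

$$\int\log F\,d\mu\le\frac{\mathrm{KL}(\mu\|\gamma)}{\alpha}+\mathbb E\log\mathbb E\big[F(\rho N'+\sqrt\alpha N'')\,\big|\,N'\big]. \tag{18}$$

Draw $D^*$ from the conditional law of $D$ given $T$, conditionally independently of $A$, and set $N^*=T-D^*$. Then $(D^*,N^*)$ has the law of $(D,N)$, so $N^*$ is standard Gaussian and independent of $D^*$. Therefore

$$I(A;T)=I(A;D^*)+I(A;N^*|D^*),\qquad I(A;N^*|D^*)=\mathbb E\,\mathrm{KL}(P_{N^*|A,D^*}\|\gamma). \tag{19}$$

These quantities are finite, so $A+N^*$ has a conditional density $f(\cdot|D^*)$. Let $\tilde f(\cdot|D^*)$ be its convolution with the law of $\sqrt\alpha N''$. Apply (18) with $F=f(A+\cdot\,|D^*)$ and $\mu=P_{N^*|A,D^*}$, and average:

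$$-\mathsf h(A+N^*|D^*)\le\frac{I(A;N^*|D^*)}{\alpha}+\mathbb E\log\tilde f(A+\rho N'|D^*).$$

Since $\tilde f$ is a density, the last term is at most

$$-\mathsf h(A+\rho N'|D^*)\le-\mathsf h(A+\rho N')+I(A;D^*).$$

Finally, $\mathsf h(A+T)\ge\mathsf h(A+T|D^*)=\mathsf h(A+N^*|D^*)$. The lemma now follows from (19) and $\alpha<1$. ∎

### 5.3. Proof of Theorem 3

Let $\mathbf Q$ attain (4). Precoding by $\mathbf Q^{1/2}$ reduces the covariance budget to $\mathbf I$, and we keep the names $\mathbf h,\mathbf g$ for the precoded channels. Put $\mathbf h_0=\mathbf h/\|\mathbf h\|^2$, and let $\boldsymbol\Pi$ project onto $\mathbf h^\perp$. For $1\le l\le L=\lfloor\log_2(4/U)\rfloor$, define

$$\mu_l=2^{-l},\qquad A_l=2\mu_l/U,\qquad r_l=\sqrt{1-\mu_l}>\tfrac12 .$$

For each $l$ with $A_l\ge\max\{\frac12,\|\mathbf h_0\|^2\}$, use each of the following modes for a fraction $p_l=1/(32LA_l)$ of the time:

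- (a) beam $\mathbf h_0$, with AN covariance $8A_l\boldsymbol\Pi$;
- (b) beam $\mathbf h_0+\sqrt{A_l}\,\boldsymbol\Pi\boldsymbol\xi$, with no AN, where $\boldsymbol\xi\sim\mathcal{CN}(\mathbf 0,\mathbf I)$ is public.

In both modes the IR's SNR is $1$ and the mean covariance is at most $8A_l\mathbf I$. The total time is less than $1$, and the total covariance is at most $\mathbf I/2$.

Fix an ER channel $\mathbf g$, and rescale the beam in (16) so that $\mathbf h^H\mathbf w=1$. Then $1\ge(\lambda-1)\|\mathbf w\|^2+\lambda|\mathbf g^H\mathbf w|^2$. Hence $\mu=1-|\mathbf g^H\mathbf w|^2$ satisfies

$$\mu\ge U\|\mathbf w\|^2,\qquad\mu\ge1-1/\lambda\ge U/2 .$$

Choose $l$ with $\mu_l<\mu\le2\mu_l$. Then $l\le L$, $A_l\ge\frac12$ and $\|\mathbf w\|^2\le A_l$. Since $\mathbf w=\mathbf h_0+\boldsymbol\Pi\mathbf w$, this level $l$ is in use. With $\rho=\sqrt{A_l}\,\|\boldsymbol\Pi\mathbf g\|$, we also have

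$$|\mathbf g^H\mathbf h_0|\le r_l+\rho .$$

If $\rho\ge1$, the ER's SINR in mode (a) is at most $4\rho^2/(8\rho^2)=1/2$. That mode therefore has rate at least $\log(4/3)\ge\mu_l/2$.

If $\rho<1$, the ER's gain in mode (b) is $\mathcal{CN}(\mathbf g^H\mathbf h_0,\rho^2)$. The disc $\{|z|\le r_l\}$ contains a disc of radius $\rho/2$ whose centre is within $3\rho/2$ of the mean. So the gain has modulus at most $r_l$ with probability at least $e^{-4}/4$ (with probability one if $\rho=0$). On this event the rate is at least $\log(2/(2-\mu_l))\ge\mu_l/2$.

In either case, the time-weighted expected sum of the positive parts of the rates is at least

$$p_l\cdot\frac{e^{-4}}4\cdot\frac{\mu_l}2=\frac{e^{-4}U}{512L}.$$

Now replace the law of $\boldsymbol\xi$ by a large finite sample. The positive parts are bounded and continuous, and $\mathbf g$ ranges over a compact set. By the uniform law of large numbers, some sample keeps the covariance below $\mathbf I$ and retains half of this bound for every $\mathbf g$. Property 1 gives $C_s\ge e^{-4}U/(1024L)$, and $e^{-4}/1024>10^{-5}$. ∎

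### 5.4. Proof of Theorem 4

Fix $0<\theta<1$ and $\Lambda>1$. Since $R_s^\star\le C_s$, it suffices to prove

$$\limsup(C_s-R_s^\star)\le1/\Lambda-\log\theta. \tag{20}$$

Let $R\ge C_s-o(1)$ be achievable with covariance $\mathbf Q$. If $V(\mathbf Q)\ge\Lambda$, Property 2 gives $R\le R_s^\star+1/\Lambda$. We may therefore assume $V(\mathbf Q)<\Lambda$, so that $R\le\log\Lambda+1/\Lambda$.

*Converse.* Put $s=P\|\mathbf h\|^2$, $m=\lfloor s\rfloor$ and $\nu_k=\|\mathbf b_k\|^2/\epsilon_k^2\ge1$. Let $v^{(k)}$ be the $(m+1)$th smallest eigenvalue of $\bar{\mathbf G}_k^H\mathbf Q\bar{\mathbf G}_k$, or $\infty$ if $N_{e,k}\le m$. Apply Theorem 1 with $\alpha=s^{-1/2}$ and $\mathbf c=\bar{\mathbf G}_k^\dagger\mathbf h$, where $\dagger$ is the pseudoinverse. Since $\|\mathbf c\|\le\|\mathbf h\|/\sigma\to0$ and $s\to\infty$, we obtain

$$R\le\log\Omega+1/\Lambda+o(1),\qquad\Omega=\min\Big\{\Lambda,\ \min_k\nu_k(1+v^{(k)})\Big\}. \tag{21}$$

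*A feasible covariance.* Let $\mathbf Q_0$ be the spectral part of $\mathbf Q$ with eigenvalues at most $1/(\sigma\|\mathbf h\|)$. Then $\operatorname{rank}(\mathbf Q-\mathbf Q_0)\le P\sigma\|\mathbf h\|$. Put $\hat v_k=\min\{v^{(k)},\Lambda\}$. By interlacing, $\bar{\mathbf G}_k^H\mathbf Q_0\bar{\mathbf G}_k$ has at most $m+P\sigma\|\mathbf h\|$ eigenvalues below $\hat v_k$. Let $\boldsymbol\Pi_k$ project onto their eigenvectors, and set

$$\mathbf F_k=\Lambda(\bar{\mathbf G}_k^\dagger)^H\boldsymbol\Pi_k\bar{\mathbf G}_k^\dagger,\qquad\mathbf J_k=\theta\mathbf Q_0+\mathbf F_k .$$

Using condition 1, we have

$$\operatorname{Tr}\mathbf F_k\le\frac{\Lambda(m+P\sigma\|\mathbf h\|)}{\sigma^2}=o(P),\qquad\bar{\mathbf G}_k^H\mathbf J_k\bar{\mathbf G}_k\succeq\theta\hat v_k\mathbf I,\qquad\|\mathbf J_k\|\,\|\mathbf h\|^2\to0. \tag{22}$$

Let $\mathbf Q^\circ$ be feasible for the targets $(1+\kappa)\eta_k$, and define

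$$\mathbf Q'=\theta\mathbf Q+\frac{1-\theta}{1+\kappa}\mathbf Q^\circ+\sum_k\Big(\mathbf F_k+p\,\frac{\mathbf b_k\mathbf b_k^H}{\|\mathbf b_k\|^2}\Big),\qquad p=\frac{(1-\theta)\kappa P}{2K(1+\kappa)} .$$

The first two terms already meet the energy targets. By (22), $\operatorname{Tr}\mathbf Q'\le P$ eventually, so $\mathbf Q'\in\mathcal Q$.

*Its rate.* Take $\mathbf G=\bar{\mathbf G}_k+\boldsymbol\Delta\in\mathcal B_k$ with $V(\mathbf Q',\mathbf G)<\Lambda$. Let $\mathbf c$ now be the minimizer in (6) for $\mathbf Q'$, and put $\mathbf r=\mathbf h-\bar{\mathbf G}_k\mathbf c-\boldsymbol\Delta\mathbf c$. Then $\|\mathbf c\|<\sqrt\Lambda$ and $\|\boldsymbol\Delta\mathbf c\|\le\sqrt\Lambda\,\|\mathbf h\|$. The rank-one term in $\mathbf Q'$ and condition 2 give

$$\|\mathbf b_k\|-\epsilon_k\|\mathbf c\|\le\frac{|\mathbf b_k^H\mathbf r|}{\|\mathbf b_k\|}\le\sqrt{\Lambda/p}=o(\|\mathbf b_k\|).$$

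Hence $\|\mathbf c\|^2\ge(1-o(1))\nu_k$. By (22), $\|\mathbf J_k^{1/2}\mathbf r\|\ge\sqrt{\theta\hat v_k}\,\|\mathbf c\|-o(1)$. Since $\mathbf Q'\succeq\mathbf J_k$,

$$V(\mathbf Q',\mathbf G)\ge(1-o(1))\,\nu_k(1+\theta\hat v_k)\ge(\theta-o(1))\,\Omega,$$

uniformly in $\mathbf G$. The bound $V(\mathbf Q',\mathbf G)\ge(\theta-o(1))\Omega$ is trivial when $V(\mathbf Q',\mathbf G)\ge\Lambda$. Property 2(a) now gives $R_s^\star\ge\log(\theta\Omega)-o(1)$, which together with (21) proves (20). ∎
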